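# THE FITTED PATHS OF THREE COUSINS: LENGTH AND WORST-CASE SMOOTHNESS OF LASSO, L2BOOSTING AND DANTZIG

Claude

*Autonomous unpublished manuscript*

Meinshausen, Rocha and Yu [14] compared three $\ell_1$ methods by simulation. L2Boosting had the smoothest regularization path, Lasso came second and Dantzig last. The two halves of this ranking were also seen by Hastie et al. [11] and by Efron, Hastie and Tibshirani [7]. The ranking matters because the tuning parameter is chosen by inspecting the path, usually on a grid. The theorem of [14] gives a condition on the design under which two of the paths coincide. We ask how long and how rough the three paths can be when nothing is assumed about the design.

Let $X$ be an $n\times p$ matrix of rank $r$ with columns $X_1,\dots,X_p$. Let $Y\in\mathbb R^n$ have least squares fit $\hat Y\neq0$. No model for $Y$ is needed. Lasso (Tibshirani [19]) and Dantzig (Candès and Tao [4]) solve, respectively,

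$$\min_\beta\ \tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_1, \tag{1}$$

$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad\|X^T(Y-X\beta)\|_\infty\le\lambda, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. By L2Boosting we always mean the limit of vanishing step size, which is the forward stagewise path of Efron et al. [6]. Its fit moves along a convex combination of the signed columns most correlated with the residual. In other words, the residual solves

$$R(0)=Y,\qquad -R'(t)\in\partial\varphi(R(t)),\qquad \varphi(R)=\|X^TR\|_\infty. \tag{3}$$

We index this path by $\lambda=\varphi(R(t))$.

Each method thus gives a path of fitted vectors $\mu_\lambda\in\mathbb R^n$, running from $0$ at $\lambda_{\max}=\|X^TY\|_\infty$ to $\hat Y$ at $\lambda=0$. The path is unique for Lasso and L2Boosting. For Dantzig, our statements hold whichever solutions of (2) are chosen.

Let $L$ be the Euclidean length of the fitted path. Let $N(\varepsilon)$ be the smallest number of intervals in a grid on $[0,\lambda_{\max}]$ such that linear interpolation of the fits at the grid points is everywhere within $\varepsilon\|\hat Y\|$ of $\mu_\lambda$. Take the worst case over all $n$, $p$, $Y$ and all designs of rank at most $r$ with unit-norm columns. For $r\ge6$ and $0<\varepsilon\le1/300$, we prove the following orders, each sharp up to universal constants.

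| | worst-case $L/\lVert\hat Y\rVert$ | worst-case $N(\varepsilon)$ |
|---|---|---|
| L2Boosting | $\sqrt r$ | $\min\{(r/\varepsilon)^{2/3},\ \varepsilon^{-2}\}$ |
| Lasso | $\sqrt r$ | $\min\{\sqrt r/\varepsilon,\ \varepsilon^{-2}\}$ |
| Dantzig | $\infty$ | $\infty$ |

The last column reproduces the ranking of [14]. We also show that the Lasso and L2Boosting lengths agree up to a universal factor on every data set. Finally, order $r/\sqrt\varepsilon$ vectors suffice, and are sometimes needed, to solve (1) within a factor $1+\varepsilon$ for all $\lambda>0$. We treat length first, since the same lemma then bounds the grid sizes. Throughout, $c$ and $C$ denote positive universal constants.

**1. Lasso and L2Boosting: length of the path.** General theory gives little control of $L$. Gradient curves of convex functions, such as (3), have length at most a dimension-dependent multiple of their diameter (Manselli and Pucci [13]), but the general multiples known to us are at least exponential. Gupta, Balakrishnan and Ramdas [10] obtain the square root of the dimension for quadratic and for separable functions, and $\varphi$ is in general neither. For an arbitrary convex penalty, the penalized path can have infinite length in the plane (Torralba [20]). Bungert and Burger [2] prove Lipschitz and bounded variation properties for homogeneous penalties. We know of no earlier bound for Lasso in terms of the rank alone.

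Burger et al. [3] show that, under a diagonal dominance condition akin to that of [14], gradient flow and penalization agree and split the data into orthogonal components. Our main observation is that an approximate orthogonality survives on every design.

*A common description of the two paths.* All three methods depend on $Y$ only through $X^TY$ and are scale equivariant. For the upper bounds we may therefore assume that $Y=\hat Y$ and $\|Y\|=1$. Put $K=\operatorname{conv}\{\pm X_1,\dots,\pm X_p\}$, so that $\varphi(R)=\max_{w\in K}|\langle R,w\rangle|$.

For L2Boosting let $\mu(t)=Y-R(t)$, with $R$ from (3). For Lasso let $\mu(t)$ be the projection of $Y$ on $tK$, and $R(t)=Y-\mu(t)$. In both cases write

$$F(t)=\tfrac12\|R(t)\|^2,\qquad \lambda(t)=\varphi(R(t)).$$

By the Karush–Kuhn–Tucker conditions, the Lasso vector $\mu(t)$ is the fit from (1) at $\lambda=\lambda(t)$.

We use the following facts on gradient flows (Brézis [1], Theorems 3.1 and 3.2). Problem (3) has a unique Lipschitz solution. The right derivative $v(t)$ of $\mu(t)$ exists everywhere, lies in $\partial\varphi(R(t))$ and is right-continuous. The function $q(t)=\|v(t)\|^2$ is nonincreasing, and $\lambda(t)$ has right derivative $-q(t)$. Here $v(t)\in\partial\varphi(R(t))$ means that $v(t)\in K$ and $\langle v(t),R(t)\rangle=\lambda(t)$.

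LEMMA 1. *For both methods, $\mu(t)\in tK$ and $F'=-\lambda$. The function $\lambda(t)$ is continuous, nonincreasing and zero for large $t$. For $s<t$,*

$$\|\mu(t)-\mu(s)\|^2\le(t-s)(\lambda(s)-\lambda(t)), \tag{4}$$

$$\|\mu(t)-\mu(s)\|^2\le4(F(s)-F(t)). \tag{5}$$

PROOF. With $w=\mu(t)-\mu(s)=R(s)-R(t)$, we have

$$F(s)-F(t)=\langle R(s),w\rangle-\tfrac12\|w\|^2=\langle R(t),w\rangle+\tfrac12\|w\|^2. \tag{6}$$

For Lasso, the projection property gives $\langle R(t),\mu(t)\rangle=t\lambda(t)$. Hence

$$\langle R(s),w\rangle\le(t-s)\lambda(s),\qquad \langle R(t),w\rangle\ge(t-s)\lambda(t).$$

Subtracting yields (4), and with it monotonicity and continuity. Inserting the two bounds in (6) yields (5) and $F'=-\lambda$. For large $t$ we have $Y\in tK$, so $\lambda(t)=0$.

For L2Boosting, $F'=-\langle R,v\rangle=-\lambda$ and $w=\int_s^tv\in(t-s)K$. The Cauchy–Schwarz inequality gives (4). Also

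$$\langle R(t),w\rangle\ge-(t-s)\lambda(t)\ge-(F(s)-F(t)),$$

so (6) gives (5). Finally, $\varphi$ is a norm on the column space. Thus $\|v\|\ge\varphi(R)/\|R\|$ is bounded away from zero while $R\ne0$, and $\lambda$ reaches zero in finite time. □

*Counting the scales on which the path moves.* Put $a(t)=t\lambda(t)$. For $k\in\mathbb Z$ let $a_k=a(2^k)$ and $e_k=F(2^k)-F(2^{k+1})$. By Lemma 1,

$$e_k\le a_k\le2e_{k-1},\qquad\text{and hence}\qquad\sum_ka_k\le1. \tag{7}$$

Two further inequalities hold for both methods. The first bounds a chord from below:

$$\|\mu(t)-\mu(s)\|^2\ge a(u)-\tfrac14a(t)\qquad\text{if } s\le u/2\text{ and }t\ge16u. \tag{8}$$

To see this, let $w=\mu(u)-\mu(s)\in2uK$ and $\Delta=R(s)-R(t)$. By (6),

$$\tfrac12a(u)\le F(s)-F(u)=\langle\Delta,w\rangle-\tfrac12\|w\|^2+\langle R(t),w\rangle\le\tfrac12\|\Delta\|^2+2u\lambda(t),$$

and $2u\lambda(t)\le a(t)/8$.

The second compares two chords. If $\Delta=\mu(t)-\mu(s)$ and $\Delta'=\mu(t')-\mu(s')$ with $s<t\le s'<t'$, then $\Delta\in2tK$ and $\varphi(\Delta')\le2\lambda(s')$. Therefore

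$$|\langle\Delta,\Delta'\rangle|\le4t\lambda(s'). \tag{9}$$

Together, (8) and (9) show that the path cannot keep moving without using new dimensions.

LEMMA 2. *For either method and every $\alpha>0$, at most $30r$ indices $k$ satisfy $\alpha\le a_k<2\alpha$. Consequently*

$$\sum_ka_k^{1/2}\le21\sqrt r,\qquad\sum_ka_k^{1/3}\le Cr^{2/3}. \tag{10}$$

PROOF. Suppose that $3m$ such indices lie in one residue class modulo 6. List the corresponding numbers $2^k$ as

$$s_1<u_1<t_1<s_2<\dots<s_m<u_m<t_m,$$

and let $\Delta_i=\mu(t_i)-\mu(s_i)$. By (8), $\|\Delta_i\|^2\ge\alpha/2$. By (9), for $i<j$,

$$|\langle\Delta_i,\Delta_j\rangle|\le8\alpha\,t_i/s_j\le8\alpha\,64^{-(j-i)}.$$

In each row of the Gram matrix of the $\Delta_i$, the absolute off-diagonal entries sum to at most $16\alpha/63<\alpha/2$. The matrix is strictly diagonally dominant, so the $\Delta_i$ are linearly independent. They lie in the column space of $X$, so $m\le r$. The number of indices is therefore at most $6(3r+2)\le30r$.

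Now let $0<\gamma<1$ and $\theta=1/(100r)$. Apply (7) to the terms $a_k\ge\theta$, and apply the count to each range $[2^{-j-1}\theta,2^{-j}\theta)$, $j\ge0$. This gives

$$\sum_ka_k^\gamma\le\theta^{\gamma-1}+\frac{30r\theta^\gamma}{1-2^{-\gamma}},$$

which proves (10). □

For the lower bounds we need two operations on designs. The second lets us ignore column normalization, at the cost of one extra dimension. A common rescaling of all columns only rescales $\lambda$. We set $\mu_\lambda=0$ for $\lambda>\lambda_{\max}$.

LEMMA 3. (i) *Let $X$ be block diagonal with blocks $\eta_iX^{(i)}$, $\eta_i>0$, and let $Y$ have blocks $Y^{(i)}$. For Lasso and for L2Boosting, block $i$ of the fit at $\lambda$ is the fit for $(X^{(i)},Y^{(i)})$ at $\lambda/\eta_i$.*

(ii) *Suppose that $\|X_j\|\le1$ for all $j$. Replace $Y$ by $(Y,0)$, and each $X_j$ by the two unit vectors $(X_j,\pm(1-\|X_j\|^2)^{1/2})$. The Lasso and L2Boosting fits become $(\mu_\lambda,0)$. The first $n$ coordinates of any new Dantzig fit form an old Dantzig fit.*

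PROOF. (i) Problem (1) separates over blocks. The L2Boosting residual $\rho_\lambda=Y-\mu_\lambda$ has the following properties:

- It is Lipschitz in $\lambda$, by the lower bound on $\|v\|$ in the proof of Lemma 1, and it equals $Y$ for large $\lambda$.
- It satisfies $\varphi(\rho_\lambda)\le\lambda$.
- For almost every $\lambda$, the derivative $d\rho_\lambda/d\lambda$ is a nonnegative combination of the signed columns whose inner product with $\rho_\lambda$ equals $\lambda$.

Two curves with these properties satisfy $\frac{d}{d\lambda}\|\rho_\lambda-\tilde\rho_\lambda\|^2\ge0$ and agree for large $\lambda$, so they coincide. The stacked residuals of the blocks have all three properties.

(ii) Splitting each old coefficient equally between its two new columns preserves the $\ell_1$-norm and the correlations with the residual. It therefore preserves the optimality conditions for (1), feasibility in (2), and the inclusion (3). Conversely, adding the two coefficients of a new feasible vector for (2) gives an old feasible vector, as one sees by averaging the two constraints. This does not increase the $\ell_1$-norm, so it maps solutions to solutions. □

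THEOREM 1. *For every design of rank $r$ and every response,*

$$\max\{L^{\rm lasso},L^{\rm boost}\}\le21\sqrt r\,\|\hat Y\|\qquad\text{and}\qquad\tfrac1{32}L^{\rm lasso}\le L^{\rm boost}\le134\,L^{\rm lasso}.$$

*For neither method can $21\sqrt r$ be replaced by a number below $\sqrt{r-1}$, even for unit-norm columns.*

PROOF. We first show that, for each method,

$$L\le\sum_k\sqrt{a_k}\le10L. \tag{11}$$

Apply (4) to the pieces of any partition of $[2^k,2^{k+1}]$ and use the Cauchy–Schwarz inequality. The length over this interval is then at most $\sqrt{a_k}$, which gives the left inequality. By (8),

$$\sqrt{a_k}\le\|\mu(2^{k+4})-\mu(2^{k-1})\|+\tfrac12\sqrt{a_{k+4}}.$$

These chords sum to at most $5L$, and $\sum_k\sqrt{a_k}$ is finite by (10). The right inequality follows. The first claim of the theorem now follows from (10).

To compare the methods, let $D_k=F^{\rm boost}(2^k)-F^{\rm lasso}(2^k)$. Since Lasso is the projection on $tK$, we have $D_k\ge0$. Convexity of the squared norm gives, at $t=2^k$,

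$$D_k\le\langle R^{\rm boost},\mu^{\rm lasso}-\mu^{\rm boost}\rangle\le2a_k^{\rm boost}\le4e_{k-1}^{\rm boost}.$$

This step is standard in greedy approximation (DeVore and Temlyakov [5]). Put

$$E_k=e_k^{\rm lasso}+D_k=e_k^{\rm boost}+D_{k+1}.$$

Then $D_{k+1}\le\frac45E_k$, and so

$$e_k^{\rm lasso}\le5e_k^{\rm boost},\qquad e_k^{\rm boost}\le E_k,\qquad E_{k+1}\le e_{k+1}^{\rm lasso}+\tfrac45E_k.$$

Take square roots and sum over $k$; all the sums are finite by (7) and (10). With $S=\sum_k\sqrt{e_k}$, we obtain

$$S^{\rm lasso}\le\sqrt5\,S^{\rm boost},\qquad S^{\rm boost}\le(1-\sqrt{4/5})^{-1}S^{\rm lasso}.$$

By (7) and (11), $L/\sqrt2\le S\le10L$ for each method. This proves the second claim.

Finally, take $X=\operatorname{diag}(\eta,\dots,\eta^{r-1})$ with $0<\eta<1$, and $Y=(1,\dots,1)$. For both methods the $i$th fitted value is $(1-\lambda/\eta^i)_+$. It changes by $1-\eta$ on $[\eta^{i+1},\eta^i]$, so $L\ge(1-\eta)\sqrt{r-1}\,\|Y\|$. Apply Lemma 3(ii) and let $\eta\to0$. □

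**2. Lasso, L2Boosting and Dantzig: smoothness and grids.** Length cannot tell Lasso from L2Boosting, so we turn to approximation. Exact regularization paths can have exponentially many linear pieces (Gärtner, Jaggi and Maria [8] and Mairal and Yu [12]). Such counts ignore the size of the kinks. Approximate paths, with accuracy measured in the objective, are studied in [12], by Giesen et al. [9] and by Ndiaye et al. [16]. Their bounds depend on the range of the parameter that is covered. We want bounds for the whole path that depend only on $r$ and $\varepsilon$. We start with examples that show how the three methods differ.

Say that a path makes $J$ *swings of size $\delta$* in an interval if, along $J+1$ ordered values of $\lambda$ in it, one fitted value goes alternately up and down by at least $\delta$. Any interpolant with error below $\delta/2$ must also go up and down. Its grid therefore has at least $J-1$ points inside the interval. In the examples, $J\ge2$ and $h=1/J$.

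*Lasso: $n=3$ and many predictors.* For $i=0,\dots,J$ let $z_i=1+ih$, and set

$$X_i=(2z_i,\,-z_i^2,\,(-1)^ih/2),\qquad Y=(3,0,0),\qquad t_i=\frac3{2z_i+z_i^3}\in[\tfrac14,1].$$

A direct computation gives

$$X_j^T(Y-t_iX_i)=t_i\{z_i^4-z_i^2(z_i-z_j)^2-(-1)^{i+j}h^2/4\}.$$

For $j=i$ this equals $\lambda_i=t_i(z_i^4-h^2/4)\in[\frac34,4]$. For $j\ne i$ it lies in $[-t_ih^2/4,\lambda_i)$. Hence $\mu(t_i)=t_iX_i$ and $\lambda(t_i)=\lambda_i$. The $t_i$ are decreasing, and the third fitted value at $t_i$ is $(-1)^it_ih/2$. So Lasso makes $J$ swings of size $1/(4J)$ in $[\frac34,4]$.

*L2Boosting: $n=3$ and many predictors.* Let $R_0=Y=(12,0,0)$ and $u_0=1$. For $i=0,\dots,J-1$ set

$$X_i=(u_i,\,2-ih,\,(-1)^i\sqrt h/2),\qquad R_{i+1}=R_i-hX_i.$$

Here $u_{i+1}$ is defined recursively by $\langle X_{i+1}-X_i,R_{i+1}\rangle=0$, that is, by

$$(u_i-u_{i+1})R_{i+1,1}=-hR_{i+1,2}-(-1)^i\sqrt h\,R_{i+1,3}.$$

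We have $R_{i+1,2}\in[-2,0]$, while $R_{i+1,3}$ is $-h^{3/2}/2$ for even $i$ and $0$ for odd $i$. The right side thus lies in $[0,5h/2]$. By induction, $R_{i+1,1}\ge11$ and $0\le u_i-u_{i+1}\le h/4$, so all $u_i$ lie in $[\frac34,1]$.

For $j<l$ it follows that $\langle X_j-X_l,X_l\rangle\ge h-h/2>0$. With the Cauchy–Schwarz inequality this gives

$$\|X_l\|^2<\langle X_j,X_l\rangle<\|X_j\|^2. \tag{12}$$

Let $R(t)$, $0\le t\le1$, be the polygon with $R(ih)=R_i$, and let $g_j(t)=\langle X_j,R(t)\rangle$. Then $g_j\ge\frac34\cdot11-4-\frac14=4$. Define $g=g_l$ on $[lh,(l+1)h]$; this function is continuous by the choice of the $u_i$.

On the $l$th interval, $g-g_j$ has derivative $\langle X_j,X_l\rangle-\|X_l\|^2$. By (12), it decreases before the $j$th interval, vanishes on it and increases afterwards. So $X_l$ is a most correlated column throughout the $l$th interval, and $R$ solves (3). The third fitted value shows that L2Boosting makes $J$ swings of size $J^{-3/2}/2$ in $[4,12]$.

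*Dantzig: swings that do not shrink.* In both examples the swings become smaller as they become more numerous. Dantzig escapes this trade-off because it can imitate a parametric linear program. That such programs can have exponentially many pieces goes back to Murty [15]. Here every piece must also move the fit by a fixed amount.

LEMMA 4. *For all $m\ge1$ and $J\ge2$ there are a design with unit-norm columns, $n=2m+4$ and $p=2m(J+5)+2$, and a response with $\|Y\|\le15$, for which Dantzig makes $J^m$ swings of size $1/2$.*

PROOF. Let $Z:[0,1]\to[0,1]$ be linear between the points $i/J$, with value $0$ for even $i$ and $1$ for odd $i$. Its $m$-fold iterate $Z^{(m)}$ alternates between $0$ and $1$ at the points $j/J^m$.

We first compute $Z^{(m)}$ by a linear program. Fix positive weights $\omega_1,\dots,\omega_m$ with sum $1$ and $\omega_m\ge1/2$. Take variables $x_0$ and $x_{ki}=\omega_k\pi_{ki}$, for $1\le k\le m$ and $0\le i\le J$. Impose the $2m$ equations

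$$\sum_i\pi_{ki}=1\quad(k\ge1),\qquad\sum_i\frac iJ\pi_{1i}=x_0,\qquad\sum_i\frac iJ\pi_{ki}=\sum_{i\ \rm odd}\pi_{k-1,i}\quad(k\ge2).$$

Write them as $Ax=b$, scaled so that $\|b\|\le1$. For $s\in[0,1]$ let

$$P_s=\{x\ge0:\ Ax=b,\ \mathbf 1^Tx=1+s\},\qquad f_k(x)=\sum_ii^2|x_{ki}|.$$

On $P_s$ we have $x_0=s$. Minimize $f_1$ over $P_s$, then $f_2$ over the minimizers, and so on. At stage $k$, the distribution $\pi_k$ on the points $i/J$ has a prescribed mean, and any such distribution extends to a point of $P_s$. By strict convexity of $i\mapsto i^2$, the unique minimizer is carried by the grid points adjacent to that mean. Its mass on odd $i$ is $Z$ of the mean. So the procedure ends at a single point $x(s)$, and

$$o^Tx(s)=\omega_mZ^{(m)}(s),$$

where $o$ is the indicator vector of the indices $(m,i)$ with $i$ odd.

We now embed this program in (2), working in $\mathbb R\times\mathbb R\times\mathbb R^{2m}\times\mathbb R$. For $\delta>0$ put $w_0=1$ and $w_{ki}=1+\delta^ki^2$. With $\nu$ ranging over the indices of $x$, define the columns and response by

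$$V_\nu=(1,0,A_\nu,o_\nu)/w_\nu,\qquad W_l^\pm=\tfrac14(1,1,\pm\mathbf e_l,0)\quad(1\le l\le2m),\qquad Y=(0,14,b,0).$$

Here $\mathbf e_l$ is the $l$th unit vector. Write the coefficient of $V_\nu$ as $w_\nu x_\nu$, and let $\xi$ collect the coefficients of the $W_l^\pm$. The Dantzig objective becomes

$$f_0+\delta f_1+\dots+\delta^mf_m,\qquad f_0=\|x\|_1+\|\xi\|_1. \tag{13}$$

Set $\lambda=(13-s)/4$. Keep for the moment only the constraints $\langle W_l^\pm,Y-X\beta\rangle\le\lambda$. They define a polyhedron $Q_s$ in $(x,\xi)$ that does not depend on $\delta$ and contains $P_s\times\{0\}$. Inner products among the $W_l^\pm$ lie in $[0,3/16]$, so on $Q_s$

$$\mathbf 1^Tx+\tfrac34\|\xi\|_1\ge1+s+\|Ax-b\|_\infty.$$

Hence $f_0\ge1+s$ on $Q_s$, with equality exactly on $P_s\times\{0\}$. So $(x(s),0)$ is the unique lexicographic minimizer of $(f_0,\dots,f_m)$.

On the intersection of $Q_s$ with any orthant, (13) is linear and coercive. Its minimizers there are convex combinations of minimizing vertices. There are finitely many vertices, and for small $\delta$ the objective (13) orders them lexicographically. We can thus choose one $\delta$ for which $(x(s),0)$ is the unique minimizer on $Q_s$ for every $s=j/J^m$.

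At this point the residual is $(-1-s,14,0,-o^Tx(s))$. Its inner product with each $W_l^\pm$ is $\lambda$. Its inner product with each $V_\nu$ is at most $3\le\lambda$ in absolute value. All the omitted constraints hold, so the point is the unique solution of (2). Its last fitted value is $\omega_mZ^{(m)}(s)$. Rescaling the columns and applying Lemma 3(ii) finishes the proof. □

*The three methods: general designs.* We now show that these examples capture the worst that can happen. Write $N(r,\varepsilon)$ for the supremum of $N(\varepsilon)$ over all responses and all designs of rank at most $r$ with unit-norm columns. The symbol $\asymp$ means equality up to universal constant factors.

THEOREM 2. *For $r\ge6$ and $0<\varepsilon\le1/300$,*

$$N^{\rm boost}(r,\varepsilon)\asymp\min\{(r/\varepsilon)^{2/3},\varepsilon^{-2}\},\qquad N^{\rm lasso}(r,\varepsilon)\asymp\min\{\sqrt r/\varepsilon,\varepsilon^{-2}\},$$

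*and $N^{\rm dantzig}(r,\varepsilon)=\infty$. The upper bounds hold without normalization of the columns. For Dantzig, $L/\|\hat Y\|$ is also unbounded at rank at most 6, and with $p=14m+2$ predictors one can have $N(\varepsilon)\ge2^m$ and $L\ge2^m\|\hat Y\|/30$.*

PROOF. The claims on Dantzig follow from Lemma 4, with $m=1$ and with $J=2$ respectively.

*Upper bounds.* We partition the $t$-axis, and the values of $\lambda(t)$ at the cut points form the grid. Call $[2^k,2^{k+1}]$ *heavy* if $a_{k-1}>\varepsilon^2$, and *light* otherwise. By (7), the number $H$ of heavy intervals is finite.

The light intervals merge into at most $H+1$ stretches. Over these, $F$ decreases in total by at most $2\sum_{\rm light}a_{k-1}$, again by (7). Cut them into pieces on which $F$ decreases by at most $\varepsilon^2/4$. By (5), the path has diameter at most $\varepsilon$ on each piece, so interpolation is accurate there. This takes at most $H+1+8\sum_{\rm light}a_{k-1}/\varepsilon^2$ pieces.

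For Lasso, cut a heavy interval into at most $2d$ pieces on which $t$ increases by at most $2^k/d$ and $\lambda$ decreases by at most $\lambda(2^k)/d$. By (4), each piece has diameter at most $\sqrt{a_k}/d\le\sqrt{2a_{k-1}}/d$. So $d=\lceil(2a_{k-1}/\varepsilon^2)^{1/2}\rceil$ suffices.

L2Boosting gains half an order, because it cannot turn without slowing down. Regularity of this kind is known for evolution inequalities (Savaré [18]), and we give a direct argument. Since $v(s)\in K$ and $\langle v(s),R(s)\rangle=\lambda(s)$,

$$\int_s^t\langle v(s),v(x)\rangle\,dx=\langle v(s),R(s)-R(t)\rangle\ge\lambda(s)-\lambda(t)=\int_s^tq(x)\,dx.$$

Expanding the square, we get

$$\int_s^t\|v(x)-v(s)\|^2\,dx\le\int_s^t(q(s)-q(x))\,dx. \tag{14}$$

If $q(s)=0$, the path is constant after $s$. Otherwise, for $u\in[s,t]$,

$$\mu(u)-\mu(s)-(\lambda(s)-\lambda(u))\frac{v(s)}{q(s)}=\int_s^u\Big(v(x)-\frac{q(x)}{q(s)}v(s)\Big)dx.$$

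The integrand has norm $(q(x)/q(s))^{1/2}\|v(x)-v(s)\|\le\|v(x)-v(s)\|$. By (14) and the Cauchy–Schwarz inequality, the path on $[s,t]$ lies within

$$(t-s)\sup_{s\le x<t}(q(s)-q(x))^{1/2}$$

of an affine function of $\lambda$. The interpolation error is at most twice this quantity.

Since $q$ is nonincreasing and right-continuous, a heavy interval can be cut into at most $2d$ pieces $[s,t)$ on which $t-s\le2^k/d$ and $q(s)-q(x)\le q(2^k)/d$. Moreover $2^{k-1}q(2^k)\le\lambda(2^{k-1})$, so $4^kq(2^k)\le4a_{k-1}$. The error on each piece is therefore at most $4\sqrt{a_{k-1}}\,d^{-3/2}$, and $d=\lceil(16a_{k-1}/\varepsilon^2)^{1/3}\rceil$ suffices.

With $\gamma=1/2$ for Lasso and $\gamma=1/3$ for L2Boosting, we have shown that

$$N(\varepsilon)\le1+C\sum_k\min\{a_k/\varepsilon^2,\ (a_k/\varepsilon^2)^\gamma\}.$$

Both upper bounds now follow from (7) and (10).

*Lower bounds.* Let $\kappa=1$ for Lasso and $\kappa=3/2$ for L2Boosting. The corresponding example with $n=3$ has $\|Y\|\le12$. It makes $J$ swings of size $J^{-\kappa}/4$ in an interval whose endpoints have ratio below 8.

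Form a block diagonal design from $m$ copies, with the columns of the $i$th copy multiplied by $8^{-i}$. Then normalize it by Lemma 3(ii). The rank is at most $3m+1$, and $\|\hat Y\|\le12\sqrt m$. By Lemma 3(i), the copies swing in $m$ disjoint intervals. Choose

$$m=\min\{\lfloor(r-1)/3\rfloor,\ \lfloor(300\varepsilon)^{-2}\rfloor\}\ge1,\qquad J=\lfloor(100\varepsilon\sqrt m)^{-1/\kappa}\rfloor\ge2.$$

Then $\varepsilon\|\hat Y\|<J^{-\kappa}/8$, and so

$$N(\varepsilon)\ge m(J-1)\ge c\,m^{1-1/(2\kappa)}\varepsilon^{-1/\kappa}.$$

Since $m\asymp\min\{r,\varepsilon^{-2}\}$, this gives both lower bounds. □

*Lasso: accuracy in the objective.* Mairal and Yu [12] approximate the Lasso path on $[\lambda_{\min},\lambda_{\max}]$ to relative accuracy $\varepsilon$ with $O(\varepsilon^{-1/2}\log(\lambda_{\max}/\lambda_{\min}))$ pieces. This bound diverges as $\lambda_{\min}\to0$. Inequality (9) allows us to replace the logarithm by the rank.

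THEOREM 3. *Let $0<\varepsilon\le1/300$. For every design of rank $r$ and every response, there is a list of at most $Cr/\sqrt\varepsilon$ coefficient vectors such that, for each $\lambda>0$, one of them attains the minimum in (1) within a factor $1+\varepsilon$. For each $r\ge2$ there are a design of rank $r$ with unit-norm columns and a response for which every such list has at least $(r-1)/(8\sqrt\varepsilon)$ members.*

PROOF. Adding a nonnegative constant to the objective preserves the guarantee, so we again take $Y=\hat Y$. Let $\Phi(\lambda)$ be the minimum in (1). The zero vector is optimal for $\lambda\ge\lambda_{\max}$. Every other $\lambda>0$ equals $\lambda(u)$ for some $u\in(0,t^*)$, where $t^*$ is the first zero of $F$, and then $\Phi(\lambda)=F(u)+\lambda u$. Our list will consist of Lasso solutions at selected $t\in[0,t^*]$. Such a solution has objective at most $F(t)+\lambda t$.

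Define $\tau_k$, $k\in\mathbb Z$, by $\log(\tau_k/F(\tau_k))=k$. Put

$$x_k=\log\frac{F(\tau_k)}{F(\tau_{k+1})},\qquad y_k=\log\frac{\tau_{k+1}}{\tau_k},\qquad\zeta_k=\min\Big\{\sum_{j=k-1}^{k+1}x_j,\ \sum_{j=k-1}^{k+1}y_j\Big\}.$$

Then $x_k+y_k=1$ and $\zeta_k\le3/2$.

*Step 1: $\sum_k\sqrt{\zeta_k}\le Cr$.* Let $0<\delta\le1$. If $\zeta_k\ge\delta$, then

$$\lambda(\tau_{k+2})\le\frac{F(\tau_{k-1})}{\tau_{k+2}-\tau_{k-1}}\le\frac{CF(\tau_{k+2})}{\delta\,\tau_{k+2}},\qquad F(\tau_{k+2})\le e^{-\delta}F(\tau_{k-1}). \tag{15}$$

Suppose that $2m$ such indices lie in one residue class modulo $M\ge3$. List the corresponding $\tau_{k+2}$ as $s_1<t_1<\dots<s_m<t_m$, and let $\Delta_i=\mu(t_i)-\mu(s_i)$. By (15), $F(t_i)\le e^{-\delta}F(s_i)$, so

$$\|\Delta_i\|\ge\|R(s_i)\|-\|R(t_i)\|\ge c\delta\sqrt{F(s_i)}.$$

For $i<j$, (9) and (15) give

$$\frac{|\langle\Delta_i,\Delta_j\rangle|}{\|\Delta_i\|\|\Delta_j\|}\le\frac C{\delta^3}\frac{t_i}{s_j}\Big(\frac{F(s_j)}{F(s_i)}\Big)^{1/2}\le\frac C{\delta^3}\Big(\frac{t_i/F(t_i)}{s_j/F(s_j)}\Big)^{1/2}\le\frac C{\delta^3}e^{-M(j-i)/2}.$$

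For a suitable $M$ of order $\log(2/\delta)$, the normalized Gram matrix is strictly diagonally dominant, and so $m\le r$. Thus at most $Cr\log(2/\delta)$ indices have $\zeta_k\ge\delta$. Summing over $\delta=2^{-j}$ proves the claim.

*Step 2: intervals with $\zeta_k>\varepsilon$.* Let $T=\tau_{k+1}-\tau_k$ and $G=F(\tau_k)-F(\tau_{k+1})$. For $u\in[\tau_k,\tau_{k+1}]$ put $\psi(u)=G+\lambda(u)T$. We claim that

$$\psi(u)\le C\zeta_k\Phi(\lambda(u)). \tag{16}$$

We have $G\le2x_kF(u)$ and $T\le2y_ku$, which settles the case $\zeta_k\ge1/2$. For $\zeta_k<1/2$ there are two cases.

- If $\zeta_k$ is the sum of the $x_j$, then $x_{k-1},x_k\le\zeta_k$ and $y_{k-1}>1/2$. Bounding $\lambda(u)$ above by the average of $\lambda$ over $[\tau_{k-1},\tau_k]$ gives $u\lambda(u)\le C\zeta_kF(u)$.
- If $\zeta_k$ is the sum of the $y_j$, then $y_k,y_{k+1}\le\zeta_k$ and $x_{k+1}>1/2$. Bounding $\lambda(u)$ below by the average over $[\tau_{k+1},\tau_{k+2}]$ gives $F(u)\le C\zeta_ku\lambda(u)$.

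In both cases (16) follows.

We now subdivide as in the classical approximation of convex curves (Rote [17]). The integral of $\psi$ over the interval is $2GT$, and $\theta=G/\psi$ is nondecreasing with values in $[0,1]$. Cut the interval into at most $2d$ pieces on which $\int\psi\le2GT/d$ and $\theta$ increases by at most $1/d$. If $s$ is the left end of the piece containing $u$, then

$$\begin{aligned}F(s)+\lambda(u)s-\Phi(\lambda(u))&=\int_s^u(\lambda(x)-\lambda(u))\,dx\\&=\frac{\psi(u)}{GT}\int_s^u\psi(x)(\theta(u)-\theta(x))\,dx\le\frac{2\psi(u)}{d^2}.\end{aligned}$$

By (16), $C\sqrt{\zeta_k/\varepsilon}$ points suffice for this interval.

*Step 3: intervals with $\zeta_k\le\varepsilon$.* Consider a maximal run of consecutive such indices. Since $x_k+y_k=1$, either $x_k\le\zeta_k$ throughout the run or $y_k\le\zeta_k$ throughout.

In the first case, cut the run into pieces on which $\log F$ changes by at most $\varepsilon/2$, and use their left ends. In the second case, cut it into pieces on which $\log t$ changes by at most $\varepsilon/2$, and use their right ends. Either way the objective is at most $e^{\varepsilon/2}\Phi\le(1+\varepsilon)\Phi$. The run needs at most $1+2\sum\zeta_k/\varepsilon\le1+2\sum\sqrt{\zeta_k/\varepsilon}$ points, with the sums taken over the run.

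The number of runs exceeds the number of intervals in Step 2 by at most one. The list thus has at most $C(1+\sum_k\sqrt{\zeta_k/\varepsilon})\le Cr/\sqrt\varepsilon$ members.

*Lower bound.* Take $X=\operatorname{diag}(4^{-i})$ and $Y_i=2^{-i}$, for $1\le i\le r-1$. The $i$th fitted value is $2^{-i}(1-8^i\lambda)_+$. Fitting the first $i-1$ coordinates exactly and the others by zero shows that $\Phi(\lambda)\le2\cdot4^{-i}$ for $\lambda\le8^{-i}$.

The objective at any $\beta$ is at least $\Phi(\lambda)+\frac12\|X\beta-\mu_\lambda\|^2$. So if $\beta$ is within a factor $1+\varepsilon$ of the minimum at some $\lambda\le8^{-i}$, then

$$|2^i(X\beta)_i-(1-8^i\lambda)|\le2\sqrt\varepsilon.$$

For a given $\beta$, the values $8^i\lambda$ with this property lie in an interval of length $4\sqrt\varepsilon<3/8$. Hence $\beta$ can serve at most one of the $r-1$ ranges $\{\lambda:\frac12\le8^i\lambda\le1\}$, and at most a fraction $8\sqrt\varepsilon$ of it. This gives the stated count.

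The count carries over to the normalized design of Lemma 3(ii). That design has the same $\Phi$, and adding the paired coefficients does not increase the objective. □

**3. Concluding remarks.** For fitted values in the worst case, the ranking observed in [14] is correct and strict. At a fixed rank $r\ge6$, interpolation from the best grid of $N$ points has worst-case error of order $N^{-3/2}$ for L2Boosting and $N^{-1}$ for Lasso. For Dantzig the worst-case error does not tend to zero, and no grid of size polynomial in $n$ and $p$ reaches accuracy $1/300$ on all designs.

The proofs of the upper bounds used only that $K$ is compact, convex, symmetric and of dimension $r$. They therefore apply to least squares with any norm as penalty, including the group Lasso and the nuclear norm, and to the gradient flow of any seminorm. In particular, every gradient curve of a norm on $\mathbb R^r$ has length at most $21\sqrt r$ times the distance from its starting point to the origin.

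The results have limits. The lower bounds use specially constructed designs and do not describe typical random ones. The theorems count grid points and do not bound the time needed to find them. They concern fitted values and the Lasso objective rather than individual coefficients, and they do not cover L2Boosting with a fixed positive step size.
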